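# Randomized and Deterministic Local Graph Partitioning from a Heat Kernel Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a set of volume at most $s$ and Cheeger ratio at most $\phi\le 1/8$. At least three quarters of its volume lies in a *core* defined by heat kernel pagerank. We show that, for local algorithms required to succeed from every seed in the core, randomization decides whether a logarithmic factor is lost. For fixed $\epsilon>0$, and in graphs of volume sufficiently large compared with $s^{1+\epsilon}$, a randomized algorithm finds a set of Cheeger ratio $O(\sqrt{\phi/\epsilon})$ and volume $O(s^{1+\epsilon})$ with work/volume ratio $\phi^{-1}\operatorname{polylog}s$. A deterministic algorithm with work/volume ratio $R$, where $R/\phi\le s^c$, cannot guarantee a Cheeger ratio below $c\min\{1,\sqrt{\phi\log s/\log(R/\phi)}\}$ from all such seeds. Here $c>0$ is an absolute constant.

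## 1. Introduction

A very large graph is normally examined through a database, one adjacency list at a time. A local partitioning algorithm starts at a seed vertex and looks for a set with few outgoing edges. It is judged by the Cheeger ratio of that set and by its *work/volume ratio*, the running time divided by the volume of the set.

The benchmark is the spectral algorithm. If some set has Cheeger ratio $\phi$, it finds one with Cheeger ratio $O(\sqrt\phi)$, but it reads the whole graph. The first local algorithm appeared in [Spielman and Teng 04]. From most seeds in a target set of volume $s$, PageRank [Andersen et al. 06] and evolving sets [Andersen and Peres 09] give Cheeger ratio $O(\sqrt{\phi\log s})$. Their work/volume ratios are $\phi^{-1}$ and $\phi^{-1/2}$ respectively, up to logarithms. Recent work accelerates the PageRank computation and keeps its logarithmic loss [Cui et al. 26, Li et al. 26].

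Removing that loss with heat kernel pagerank was proposed in [Chung 09], where Cheeger ratio $O(\sqrt\phi)$ at volume $O(s)$ is stated. The argument uses an inequality $\lambda_{S,2}\ge2\lambda_S$ between Dirichlet eigenvalues, which fails when $S$ consists of two identical separate pieces. Moreover, a polynomial-time algorithm with that guarantee would refute the small-set expansion hypothesis [Kwok and Lau 12]; see also the examples in [Chan et al. 17].

If the volume may grow to $s^{1+\epsilon}$, then Cheeger ratio $O(\sqrt{\phi/\epsilon})$ is attainable [Kwok and Lau 12, Oveis Gharan and Trevisan 12, Andersen et al. 16]. In these algorithms, however, the work/volume ratio carries a factor $s^\epsilon$. One may ask whether either this factor or the logarithm has to be paid.

We answer this question for seeds in the *core* of the target. The core is the largest subset from each of whose vertices a walk of duration $1/(8\phi)$ ends in that subset with probability at least $1/4$. It has at least three quarters of the target's volume.

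- For fixed $\epsilon$, a randomized algorithm reaches Cheeger ratio $O(\sqrt{\phi/\epsilon})$ from every core seed, with work/volume ratio $\phi^{-1}\operatorname{polylog}s$. The output has volume $O(s^{1+\epsilon})$, which we assume is at most half the volume of the graph (Theorem 7.2).
- A deterministic algorithm that succeeds from every core seed must pay. With the same work/volume ratio, and with $1/\phi$ polylogarithmic in $s$, it cannot guarantee Cheeger ratio $o(\min\{1,\sqrt{\phi\log s/\log\log s}\})$. Theorem 8.1 gives the general tradeoff.

The lower bound does not cover deterministic algorithms that may choose their own set of good seeds. As in [Oveis Gharan and Trevisan 12], our output need not lie inside the target. Our dependence on $\phi$ is worse than the $\phi^{-1/2}$ of evolving sets, and the constants are very large.

The difficulty is that a walk long enough to reveal the target stays there with probability only $s^{-\epsilon}$. We simulate the walk by a population of particles that starts sparse and becomes dense as the final time approaches. Collisions are used twice: to discard particles that are not spreading, and to discard particles that have strayed from the rest (Sections 3 and 4). From some core seeds, only many small and distant cuts are available. Sections 5 and 6 show how to collect these at small amortized cost.

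Several ingredients are borrowed. Collision counting for walks goes back to [Goldreich and Ron 00], and [Kapralov et al. 26] is a recent use on clusterable graphs. Bidirectional estimation is developed in [Banerjee and Lofgren 15], and the splitting of particles in [Aldous and Vazirani 94]. Our norm is derived from the curve of [Lovász and Simonovits 93]. The counting argument in Section 5 is in the style of [Rosenfeld 20]. The final sweep combines the push operation of [Andersen et al. 06] with a convexity argument as in [Arora et al. 10].

## 2. Preliminaries

Let $G=(V,E)$ be a finite simple graph without isolated vertices. We write $d_v$ for the degree, $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and $\partial S$ for the set of edges leaving $S$. The Cheeger ratio is
$$h_S=\frac{|\partial S|}{\min\{\operatorname{vol}(S),\operatorname{vol}(\bar S)\}}.$$
Let $W$ be the transition matrix of the random walk and $L=I-W$. Heat kernel pagerank with seed $u$ is $\rho_{t,u}=\chi_ue^{-tL}$. It is the law of a walk from $u$ that makes a Poisson number of moves with mean $t$.

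A local algorithm receives only a seed and numerical parameters. A *local access* returns the degree or a specified neighbor of a vertex already seen. The output is a list of seen vertices. Accesses, arithmetic and dictionary operations have unit cost, and a Poisson variable of mean $\lambda$ is sampled at expected cost $O(1+\lambda)$.

A set $X\subseteq V$ is a *$t$-core* if $\rho_{t,u}(X)\ge1/4$ for all $u\in X$. A union of $t$-cores is a $t$-core. Hence every set $S$ contains a largest one, called the $t$-core of $S$.

**Lemma 2.1.** *If $|\partial S|\le\phi\operatorname{vol}(S)$ and $t=1/(8\phi)$, then the $t$-core of $S$ has volume at least $\frac34\operatorname{vol}(S)$.*

*Proof.* Put $c(X)=\sum_{u\in X}d_u\rho_{t,u}(\bar X)$. Since $1-e^{-x}\le x$, we have $c(S)\le t|\partial S|\le\operatorname{vol}(S)/8$. Starting from $X=S$, delete vertices $u$ with $\rho_{t,u}(X)<1/4$, one at a time. By reversibility, each deletion lowers $c(X)$ by at least $d_u/2$. So the deleted volume is at most $\operatorname{vol}(S)/4$. □

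Until the end of Section 7 we fix $t\ge1$, $s\ge2$ and $0<\epsilon\le1$, and set
$$\beta=\frac1{1000},\qquad q=64^{\lceil12000/\epsilon\rceil},\qquad\gamma=q^{-2048}.$$
Implied constants are absolute.

To avoid degree weights, we replace each vertex $v$ by $d_v$ *ports*. Let $\Omega$ be the set of all ports. For ports $x$ of $u$ and $y$ of $v$, put $H(x,y)=\rho_{t,u}(v)/d_v$. The matrix $H$ is symmetric and stochastic. In Sections 3–6, a *walk* is a trajectory of $H$, and one step counts as one operation. Its actual expected cost is $O(t)$.

Functions on $\Omega$ are row vectors, $\|\cdot\|$ is the Euclidean norm, and $f(A)=\sum_{x\in A}f(x)$. A matrix is *substochastic* if it is nonnegative and its row and column sums are at most $1$. Such a matrix is a contraction for $\|\cdot\|$.

A set $A\subseteq\Omega$ is *dense* if $\|1_AH\|^2\ge\gamma|A|$. A disjoint union of dense sets is dense. For $f\ge0$, define
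$$\|f\|_*=\max_{A\neq\emptyset}\frac{f(A)}{|A|^\beta}.$$

**Lemma 2.2.** *Let $f\ge0$ and $0\le h\le1$. Then:*

*(i) $\langle f,h\rangle\le\|f\|_*\|h\|_1^\beta$.*

*(ii) $\langle f,h\rangle\le2\|f\|_*\|h\|^{2\beta}$.*

*(iii) If $A$ attains the maximum in $\|f\|_*$, then $f(x)\ge\beta f(A)/|A|$ for all $x\in A$.*

*Proof.* We have $\langle f,h\rangle\le\|f\|_*\int_0^1|\{h>\theta\}|^\beta d\theta$. Jensen's inequality gives (i), and $|\{h>\theta\}|\le\|h\|^2/\theta^2$ gives (ii). For (iii), note that
$$f(A\setminus\{x\})\le f(A)(1-1/|A|)^\beta\le f(A)(1-\beta/|A|).\qquad\square$$

## 3. Collision Tests and the Tested Heat Kernel

A *cloud* with intensity $a$ is a random set that contains each port $z$ independently with probability $1-e^{-a(z)}$. If we run a Poisson number, with mean $r$, of walks of length $l$ from $x$, their endpoints form a cloud with intensity $rH^l(x,\cdot)$.

**Lemma 3.1.** *Let $\mathcal A,\mathcal B$ be independent clouds with intensities $a,b$. Let $\mathcal E_z$ be the event that they are disjoint and that neither contains $z$. Then*
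$$\sum_za(z)b(z)\Pr(\mathcal E_z)\le1,\qquad 1-\Pr(\mathcal E_z)\le a(z)+b(z)+\langle a,b\rangle.$$

*Proof.* Put $p_z=(1-e^{-a(z)})(1-e^{-b(z)})$. Then
$$\Pr(\mathcal E_z)=e^{-a(z)-b(z)}\prod_{w\ne z}(1-p_w).\tag{3.1}$$
Since $xe^{-x}\le1-e^{-x}$, the sum is at most $\sum_zp_z\prod_{w\ne z}(1-p_w)$. This is the probability that $|\mathcal A\cap\mathcal B|=1$. The second assertion is a union bound. □

Consider a segment of a walk with length $2l$, start $x$, midpoint $z$ and end $y$. In the *test of strength $r$*, we draw independent clouds with intensities $rH^l(x,\cdot)$ and $rH^l(y,\cdot)$. The segment *passes* if $\mathcal E_z$ holds. The probability of passing decreases with $r$. By Lemma 3.1,
$$\Pr(\text{a walk from }x\text{ passes and ends at }y)\le r^{-2}.\tag{3.2}$$
Thus $O(rl)$ operations bound the transition probabilities by $r^{-2}$.

Fix an integer $n\ge0$, the *horizon*. A dyadic interval $I=[i2^j,(i+1)2^j]$ with $i\ge0$, $j\ge1$ and right endpoint $b$ is *tested* if $n-b\ge10|I|$. Its test has strength
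$$q^{\min\{210|I|,\ 10(n-b)\}}.$$
Different tests use independent clouds.

Let $g\ge0$ be an initial function and $Z\subseteq\Omega$ a set of forbidden ports. We define *tested heat kernel pagerank* by
$$\sigma_n(y)=\sum_xg(x)\Pr{}_x\big(x_n=y,\ x_1,\dots,x_n\notin Z,\ \text{all tests are passed}\big).$$
In particular, $\sigma_0=g$. The clouds ignore $Z$.

If $n\le21$, nothing is tested. Otherwise the maximal tested intervals tile $[0,n-20]$ or $[0,n-21]$, and the last of them has length $2$. Let $0=b_0<\dots<b_m$ be their left endpoints, with $m=0$ if there are none. Put
$$b_{m+1}=n,\qquad I_i=[b_{i-1},b_i],\qquad Q_i=q^{n-b_i}.$$
Let $M_i(x,y)$ be the probability that a walk over $I_i$ from $x$ avoids $Z$ after its start, passes all tests within $I_i$, and ends at $y$. These matrices are substochastic. Put $f_i=gM_1\cdots M_i$, so that $f_{m+1}=\sigma_n$.

**Lemma 3.2.** *Let $n\ge1$.*

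*(i) For $1\le i\le m$, the test of $I_i$ has strength $Q_i^{10}$, and $qQ_i\le Q_{i-1}\le Q_i^{1.1}$. Also $q\le Q_m\le q^{23}$.*

*(ii) If $n\ge22$, the entries of $M_i$ are at most $Q_{i-1}^{-18}$ for $1\le i\le m+1$.*

*(iii) $f_i\le\sigma_{b_i}$ for $0\le i\le m$, and $\sigma_n\le\sigma_{n-1}H$.*

*Proof.* Let $I$ be a maximal tested interval with right endpoint $b$. Its dyadic parent is not tested, so $10|I|\le n-b<21|I|$. This gives (i). Then (ii) follows from (3.2), since $20/1.1>18$. For (iii), observe that lowering the horizon only weakens or removes tests. □

## 4. A Particle Approximation for Tested Heat Kernel Pagerank

The procedure $\mathrm{Particles}(g,n,\ell)$ has a parameter $\ell>0$. It starts with $\xi_0=g$. For $i=1,\dots,m$, it performs the following round, where $l=|I_i|/2$ and $r=Q_i^{10}$.

1. From each $x$, run a Poisson number of walks of length $l$, with mean $\xi_{i-1}(x)/(\ell Q_i^9)$. Let $U$ be the set of their endpoints.
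2. From each $x$, run a Poisson number of walks over $I_i$, with mean $\xi_{i-1}(x)/(\ell Q_i^{15})$. Discard those that enter $Z$ or fail a test.
3. Keep a remaining walk, with endpoint $y$, if its midpoint lies in $U$ or if a new cloud with intensity $rH^l(y,\cdot)$ meets $U$.
4. Let $\xi_i(y)$ be $\ell Q_i^{15}$ times the number of kept walks ending at $y$.

Finally, it runs a Poisson number of walks over $I_{m+1}$ from each $x$, with mean $10\xi_m(x)/\ell$. It returns the set $A$ of endpoints of those that avoid $Z$ and pass their tests. Note that $A\cap Z=\emptyset$.

**Theorem 4.1.** *Let $g$ be a sum of $k$ unit point masses. Suppose that $N\ge1$, $k\le q^{N/2}$ and $\|\sigma_N\|_*\ge kq^{-N/2}$. Then there are a horizon $1\le n\le N$, a power of two $\ell\in[q^{-502N},q^N]$, and an integer $B$ with*
$$q^{-21}k\le B\le(k/\|\sigma_N\|_*)^{1/\beta}$$
*such that $\mathrm{Particles}(g,n,\ell)$ uses $q^{O(1)}B$ operations in expectation. With probability at least $0.95$, its output satisfies*
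$$B/2\le|A|\le q^{47}B,\qquad\|1_AH\|^2\ge q\gamma|A|.$$

*Proof.* **The parameters.** Let $n$ maximize $q^n\|\sigma_n\|_*$ over $0\le n\le N$. Since $\|\sigma_n\|_*\le k$, we have $n\ge N/2$. Let $A^*$ attain $\|\sigma_n\|_*$, and put $B=|A^*|$ and $\mu=\sigma_n(A^*)$. Then
$$kq^{-n}\le\mu\le k,\qquad B^\beta=\mu/\|\sigma_n\|_*\le k/\|\sigma_N\|_*.$$
If $n\ge22$, Lemma 3.2(ii) gives $\mu\le Bkq^{-18n}$, so $B\ge q^{17n}$. In all cases, $q^{21}B\ge q^n\ge k$.

Choose the power of two with $\ell\le\beta\mu/B<2\ell$. It lies in the stated range, since $B\le q^{500N}$. By Lemma 2.2(iii), $\sigma_n\ge\ell$ on $A^*$. The choice of $n$ and Lemma 3.2(iii) give
$$\|f_i\|_*\le Q_i\mu B^{-\beta}\le2000\,Q_i\ell B^{1-\beta}\qquad(0\le i\le m).\tag{4.1}$$

**The mass lost in step 3.** Let $g_i$ be the expectation of $\xi_i$ given the earlier rounds and $U$. Write
$$g_i=\xi_{i-1}M_i-D_i,\qquad\xi_i=g_i+\Delta_i,$$
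where $D_i\ge0$ is the mass removed in step 3. Under the same conditioning, the coordinates of $\Delta_i$ are independent and centered, with variances $\ell Q_i^{15}g_i(y)$.

Condition on the earlier rounds only, and fix $y$. The set $U$ is a cloud with intensity $a=\xi_{i-1}H^l/(\ell Q_i^9)$. Let $\mathcal B$ be an independent cloud with intensity $b=rH^l(y,\cdot)$. A walk with midpoint $z$ and endpoint $y$ passes the test of $I_i$ with probability at most $e^{-b(z)}$. By (3.1) and Lemma 3.1,
$$\mathbb E D_i(y)\le\frac{\ell Q_i^9}{r}\sum_za(z)b(z)e^{-b(z)}\Pr(z\notin U,\ U\cap\mathcal B=\emptyset)\le\frac{\ell}{Q_i}.$$
Define $E_0=\Lambda_0=0$, $E_i=E_{i-1}M_i+\Delta_i$ and $\Lambda_i=\Lambda_{i-1}M_i+D_i$. Then
$$\xi_i=f_i+E_i-\Lambda_i,\qquad\Lambda_i\ge0,\qquad\mathbb E\Lambda_i(y)\le2\ell/q.\tag{4.2}$$

**The population and the noise.** We prove by induction on $0\le i\le m$ that
$$\mathbb E\|\xi_i\|_1\le B\ell Q_i^2,\tag{4.3}$$
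$$\mathbb E\|E_iK\|^2\le2\kappa B\ell^2Q_i^{17}.\tag{4.4}$$
Here $K$ is any fixed substochastic matrix with entries at most $\kappa$, and $\kappa\ge Q_i^{-18}$. For $i=0$, we have $E_0=0$ and $k\le Q_0\mu\le B\ell Q_0^2$.

Let $i\ge1$. Define
$$M'(x,z)=H^l(x,z)e^{-rH^l(x,z)},\qquad h=\min\{1,r1_UH^l\}.$$
The matrix $M'$ is substochastic, with entries at most $1/r\le Q_{i-1}^{-9}$. It bounds the probability that a walk from $x$ has midpoint $z$ and passes the test of $I_i$. The two ways of being kept in step 3 therefore give
$$\|g_i\|_1\le\langle\xi_{i-1}M',1_U\rangle+\langle\xi_{i-1}M_i,h\rangle.\tag{4.5}$$
By (4.3) for $i-1$,
$$\mathbb E|U|\le BQ_i^{-6.8},\qquad\mathbb E\|h\|^2\le\mathbb E\|h\|_1\le BQ_i^{3.2}.$$

Substitute $\xi_{i-1}\le f_{i-1}+E_{i-1}$ in (4.5), and take expectations. By Lemma 2.2(i), (4.1) and Jensen's inequality, the two terms containing $f_{i-1}$ contribute at most
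$$2\cdot2000\,Q_i^{1.1}\ell B^{1-\beta}(BQ_i^{3.2})^\beta\le4000B\ell Q_i^{1.2}.$$
For the other two terms, (4.4) for $i-1$ gives
$$\mathbb E\|E_{i-1}M'\|^2\le2B\ell^2Q_i^{8.8},\qquad\mathbb E\|E_{i-1}M_i\|^2\le2B\ell^2/Q_{i-1}.$$
By Cauchy–Schwarz, they contribute at most $\sqrt2B\ell(Q_i+Q_i^{1.1})$. The total is less than $B\ell Q_i^2$, which proves (4.3).

Each row of $K$ has squared norm at most $\kappa$. Since $\Delta_i$ is conditionally centered,
$$\mathbb E\|E_iK\|^2\le\mathbb E\|E_{i-1}M_i\|^2+\kappa\ell Q_i^{15}\,\mathbb E\|g_i\|_1\le2B\ell^2/Q_{i-1}+\kappa B\ell^2Q_i^{17}.$$
As $2/Q_{i-1}\le1/Q_i\le\kappa Q_i^{17}$, this proves (4.4).

**The running time.** In round $i$, step 1 uses at most $BQ_i^{-6.8}$ walks in expectation, and step 2 at most $BQ_i^{-12.8}$. Each of the latter, with all its clouds, costs $O(Q_i^{11}|I_i|^2)$. Since $|I_i|\le\log_qQ_i$, the sum over all rounds is $O(B)$. Reading $g$ and running the final walks costs $q^{O(1)}B$.

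**The output.** By (4.2), $\xi_mM_{m+1}$ equals $\sigma_n$ plus a noise term minus a loss term. The noise has expected squared norm at most $2B\ell^2/q$, by (4.4). The loss has expectation at most $2\ell/q$ at each port. So the expected number of ports of $A^*$ with $\xi_mM_{m+1}<\ell/2$ is at most $40B/q$. Each other port of $A^*$ is missed by $A$ with probability at most $e^{-5}$.

Thus $\mathbb E|A^*\setminus A|\le B/100$. Also $\mathbb E|A|\le10q^{46}B$, by (4.3). With probability at least $0.95$, we have both $|A|\le q^{47}B$ and $|A'|\ge B/2$, where $A'=A\cap A^*$.

On this event, Lemmas 2.2 and 3.2(iii) and the choice of $n$ give
$$\beta\mu/2\le\sigma_n(A')\le\langle\sigma_{n-1},1_{A'}H\rangle\le2q\mu B^{-\beta}\|1_{A'}H\|^{2\beta}.$$
Hence $\|1_AH\|^2\ge\|1_{A'}H\|^2\ge q^{-2000}B\ge q\gamma|A|$. □

## 5. A Local Lower Bound for Tested Heat Kernel Pagerank

Let $X$ now be the set of ports of a $t$-core of volume at most $s$. Thus $|X|\le s$, and $H(x,X)\ge1/4$ for all $x\in X$. Theorem 4.1 need not apply at a given port of $X$, so we locate ports at which it does.

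A walk $(x_0,\dots,x_m)$ is *clean* if it stays in $X$ and
$$H^{j-i}(x_i,x_j)\le q^{-430(j-i)}\qquad\text{for all }i<j.$$
From any start, a walk of length $m$ is clean and ends at a prescribed port with probability at most $q^{-430m}$. Consequently
$$\Pr(\text{a walk of length }m\text{ is clean})\le sq^{-430m}.\tag{5.1}$$

For $N\ge1$ and $j\ge0$, put
$$\tau_j=10\cdot2^jN,\qquad p_j=64^{-\tau_j},$$
suppressing the dependence on $N$. We define sets of ports $Y_{N,j}$ recursively.

- A port $x$ belongs to $Y_{N,0}$ if, with probability at least $64^{-N}$, a walk from $x$ is clean up to time $N-1$ and has $H^N(x,x_N)>q^{-430N}$.
- A port $y$ belongs to $Y_{N,j+1}$ if, with probability at least $p_j$, a walk of length $\tau_j$ from $y$ is clean and ends in $Y_{N,j}$.

**Lemma 5.1.** *Suppose that $x\in Y_{N,0}$, $g(x)\ge1$ and $\sum_{m\le N}H^m(x,Z)\le64^{-N}/2$. Then*
$$\|\sigma_N\|_*\ge256^{-N}q^{-0.43N}.$$

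*Proof.* The walks in the definition of $Y_{N,0}$ that also avoid $Z$ have probability at least $64^{-N}/2$. Their endpoints lie in a set of at most $q^{430N}$ ports.

A tested interval of length $2l$ lies in the clean part of such a walk and has strength $r\le q^{420l}$. By Lemma 3.1, its test fails with probability at most $2rq^{-430l}+r^2q^{-860l}\le1/2$. There are fewer than $N$ tests, and they are independent given the walk. So $\sigma_N$ has mass at least $256^{-N}$ on the set of endpoints. □

Call a triple $(N,j,m)$ *admissible* if $0\le m\le\tau_j$, $q^{(430-\epsilon)N}\le q^{430}s$, and either $j=0$ or $q^{400\tau_{j-1}}\le s$. For such triples $\tau_j=O(\log(qs))$, and there are $O(\log^2(qs))$ of them.

**Theorem 5.2.** *For every $x\in X$, some admissible triple satisfies $H^m(x,Y_{N,j})\ge p_j$.*

*Proof.* If $Y_{N,j}$ is nonempty, then so is $Y_{N,0}$, and (5.1) gives $64^{-N}\le sq^{-430(N-1)}$. If moreover $j\ge1$, it gives $p_{j-1}\le sq^{-430\tau_{j-1}}$. These imply the last two conditions of admissibility. We may therefore suppose, for a contradiction, that
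$$H^m(x,Y_{N,j})<p_j\qquad\text{for all }N,\ j\text{ and }0\le m\le\tau_j.\tag{5.2}$$

Let $w_m$ be the probability that a walk of length $m$ from $x$ is clean and avoids every $Y_{N,j}$. By (5.2), $w_0=1$. We show inductively that $w_{m+1}\ge w_m/8$.

Extend a walk counted by $w_m$ by one step. It stays in $X$ with probability at least $1/4$. It can then fail to be counted by $w_{m+1}$ in two ways.

First, the pair $(x_{m+1-N},x_{m+1})$ may violate cleanness for some $N\le m+1$. Since $x_{m+1-N}\notin Y_{N,0}$, this has probability at most $64^{-N}w_{m+1-N}$.

Second, the walk may be clean and end in some $Y_{N,j}$. If $\tau_j\le m+1$, this has probability at most $p_jw_{m+1-\tau_j}$, because $x_{m+1-\tau_j}\notin Y_{N,j+1}$. Otherwise it has probability at most $p_jw_0$, by (5.2).

Using $w_{m-i}\le8^iw_m$, we obtain
$$w_{m+1}\ge w_m\Big(\frac14-\frac18\sum_N8^{-N}-\frac18\sum_{N,j}8^{-10\cdot2^jN}\Big)\ge\frac{w_m}8.$$
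Thus $w_m\ge8^{-m}$ for all $m$, which contradicts (5.1). □

## 6. An Amortized Search for Dense Sets

Fix $N$, write $Y_j=Y_{N,j}$, and put
$$k=2/p_0,\qquad b^*=q^{(430+\epsilon)N},\qquad\Gamma_j=q^{100\tau_j}.$$
Note that $p_{j+1}=p_j^2$ and $\Gamma_{j+1}=\Gamma_j^2$. The forbidden set $Z$ will be the union of the sets found so far. Define
$$\varphi_j(y,Z)=\sum_{m=0}^{\tau_j}H^m(y,Z).$$
We call $y$ *$j$-fresh for $Z$* if $\varphi_j(y,Z)\le p_j^2$.

The quantity $\|1_AH\|^2/|A|$ is the probability that a two-step walk from a uniform port of $A$ ends in $A$. With $(q\log s)^{O(1)}$ samples, we can thus accept $A$ when this quantity is at least $q\gamma$ and reject it when it is below $\gamma$. The error probability can be made at most $(qs)^{-C}$ for any fixed $C$. We call this the *density check*.

For $m\le\tau_0$, the procedure $\mathrm{Search}(y,m)$ is as follows.

1. Form $\lceil\log_2(2\Gamma_0)\rceil$ independent functions $g$. Each is the sum of the point masses at the endpoints of $k$ independent walks of length $m$ from $y$.
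2. For $b=k,2k,4k,\dots$ up to $2b^*$, run $\mathrm{Particles}(g,n,\ell)$ for every $g$ and all $n,\ell$ in the ranges of Theorem 4.1. Abandon a run after $q^{c_1}b$ operations, where $c_1$ is a large absolute constant.
3. As soon as a run returns a set $A$ with $q^{-22}b\le|A|\le q^{47}b$ that passes the density check, add $A$ to $Z$ and stop with success. If none does, the search fails.

For admissible parameters, there is $\Theta=(q\log s)^{O(1)}$ such that a successful search costs at most $\Theta|A|$, and a failed one at most $\Theta\sqrt{\Gamma_0}$. We take $\Theta\ge\tau_j$ for all admissible $j$. We always have $|A|\le2q^{47}b^*\le\sqrt{\Gamma_0}$.

**Lemma 6.1.** *Suppose that, with probability at least $p_0/2$, a walk of length $m$ from $y$ ends at a port of $Y_0$ that is $0$-fresh for $Z$. Then $\mathrm{Search}(y,m)$ fails with probability at most $1/(2\Gamma_0)$.*

*Proof.* Each $g$ contains such a port with probability at least $1-1/e$. In that case, Lemma 5.1 gives
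$$k/\|\sigma_N\|_*\le64^{12N}q^{0.43N}\le q^{N/2}.$$
So Theorem 4.1 applies, with $B\le64^{12000N}q^{430N}\le b^*$. Take its $n$ and $\ell$, and the least $b\ge B$ in step 2. That run finishes and is accepted with probability at least $0.93$. Each $g$ therefore leads to success with probability at least $1/2$, independently. □

We next define procedures $\mathrm{Harvest}_j(y)$. Each stops with *success* once $Z$ has grown by at least $\Gamma_j$ during the call. This condition is checked between subcalls.

- $\mathrm{Harvest}_0(y)$ calls $\mathrm{Search}(y,\tau_0)$ repeatedly. It gives up at the first failure.
- For $j\ge1$, $\mathrm{Harvest}_j(y)$ repeatedly walks $\tau_j$ steps from $y$ to a port $z$ and calls $\mathrm{Harvest}_{j-1}(z)$. It gives up after $k_j=\Gamma_j^{1/8}$ consecutive unsuccessful calls.

**Lemma 6.2.** *(i) If $\mathrm{Harvest}_j$ adds $\nu$ ports to $Z$, then $\nu\le2\Gamma_j$, and the call costs at most $2^j\Theta(\nu+\sqrt{\Gamma_j})$.*

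*(ii) Let $y\in Y_{j+1}$. Suppose that initially $Z=Z_0\cup Z_1$, where $y$ is $(j+1)$-fresh for $Z_0$ and $|Z_1|\le\Gamma_j$. Then $\mathrm{Harvest}_j(y)$ succeeds with probability at least $1/2$.*

*Proof.* (i) The case $j=0$ follows from the bounds for Search. For $j\ge1$, we have $\nu\le\Gamma_j+2\Gamma_{j-1}\le2\Gamma_j$. There are at most $k_j(1+\nu/\Gamma_{j-1})$ subcalls. By induction, the cost is at most
$$2^{j-1}\Theta\,\nu+2^j\Theta\,k_j\sqrt{\Gamma_{j-1}}\,(1+\nu/\Gamma_{j-1}).$$
The assertion follows from $2k_j\sqrt{\Gamma_{j-1}}\le\Gamma_{j-1}=\sqrt{\Gamma_j}$.

(ii) Condition on the history before any subcall, and put $Z'=Z\setminus Z_0$. Then $|Z'|\le3\Gamma_j$. Let $z$ be the endpoint of a new walk of length $\tau_j$ from $y$. With probability at least $p_j$, this walk is clean and $z\in Y_j$.

We have $\mathbb E\varphi_j(z,Z_0)\le\varphi_{j+1}(y,Z_0)\le p_j^4$. Hence $\varphi_j(z,Z_0)>p_j^2/2$ with probability at most $2p_j^2\le p_j/4$.

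Since $H$ is doubly stochastic, at most $6(\tau_j+1)\Gamma_jp_j^{-2}$ ports $z$ have $\varphi_j(z,Z')>p_j^2/2$. The walk is clean and ends at one of them with probability at most
$$6(\tau_j+1)p_j^{-2}q^{-330\tau_j}\le p_j/4.$$
So with probability at least $p_j/2$, the port $z$ lies in $Y_j$ and is $j$-fresh for $Z$.

If $j=0$, apply Lemma 6.1 to each of the at most $\Gamma_0$ searches. If $j\ge1$, then by induction each subcall succeeds with conditional probability at least $p_j/4$. There are at most $\Gamma_j$ runs of consecutive failures. Each reaches length $k_j$ with probability at most $(1-p_j/4)^{k_j}\le1/(2\Gamma_j)$. □

**Theorem 6.3.** *There is a procedure that, given any port $x\in X$, returns with probability at least $0.98$ a nonempty dense set $Z$ with $|Z|\le q^{O(1)}s^{1+\epsilon}$, after at most $(q\log s)^{O(1)}|Z|$ operations.*

*Proof.* For each admissible triple $(N,j,m)$, start a process with its own set $Z=\emptyset$.

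- If $j=0$, it calls $\mathrm{Search}(x,m)$.
- If $j\ge1$, it repeats the following up to $k_j$ times: walk $m$ steps from $x$, and call $\mathrm{Harvest}_{j-1}$ at the endpoint. It stops with success once $|Z|\ge\Gamma_{j-1}$ after a call.

Interleave the processes, and return the set of the first one that succeeds.

By Lemma 6.2(i), a successful process has used at most $2^{j+1}\Theta|Z|$ operations. Since $2^j=O(\log(qs))$, this gives the bound on the cost. If $j=0$, then $|Z|\le2q^{47}b^*\le2q^{47}(q^{430}s)^{1+\epsilon}$. If $j\ge1$, then $|Z|\le3\Gamma_{j-1}\le3s$.

Now consider the triple of Theorem 5.2. If $j=0$, Lemma 6.1 applies. If $j\ge1$, each repetition succeeds with conditional probability at least $p_j/2$, by Lemma 6.2(ii) with $Z_0=\emptyset$. In both cases the process succeeds with probability at least $0.99$.

All processes together make $(qs)^{O(1)}$ density checks, whatever the sample size of a check. So we can arrange that, with probability at least $0.99$, no check accepts a set that is not dense. Then $Z$ is a disjoint union of dense sets. □

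## 7. A Local Cheeger Inequality and a Local Partitioning Algorithm

It remains to turn a dense set into a cut of comparable volume.

**Lemma 7.1.** *Let $A\ne\emptyset$ be dense, and put $\alpha=\ln(1/\gamma)/t$. Using $O(|A|/\gamma)$ steps of $H$ and $O(t|A|/\gamma^2)$ other operations, we can find with probability at least $0.98$ a set $T\subseteq V$ with*
$$|\partial T|\le8\sqrt\alpha\operatorname{vol}(T),\qquad\gamma|A|/16\le\operatorname{vol}(T)\le32|A|/\gamma.$$

*Proof.* In this proof, functions on $V$ are columns, with inner product $\sum_vd_vf(v)g(v)$. Let $a(v)$ be the fraction of the ports of $v$ that lie in $A$. Then $w=e^{-tL}a$ is the value of $1_AH$ at those ports. So $\|w\|^2\ge\gamma|A|\ge\gamma\|a\|^2$. The function $t'\mapsto\ln\|e^{-t'L}a\|^2$ is convex. Comparing its slope at $t$ with its average slope on $[0,t]$ gives $\langle w,Lw\rangle\le\frac\alpha2\|w\|^2$.

Take $k=\lceil10^4/\gamma\rceil$ independent steps from each port of $A$. Let $\tilde w(v)$ be the number of arrivals at $v$ divided by $kd_v$, capped at $1$. Then $\mathbb E\|\tilde w-w\|^2\le|A|/k$. So with probability at least $0.99$, we have $\|\tilde w-w\|\le\|w\|/10$. Assume that this holds.

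Start with $f=0$ and $r=\tilde w$. While some $v$ has $r(v)>\gamma/20$, perform a push:

- add $\alpha r(v)/(1+\alpha)$ to $f(v)$;
- add $r(v)/((1+\alpha)d_{v'})$ to $r(v')$ for each neighbor $v'$ of $v$;
- set $r(v)=0$.

This preserves $f+Lf/\alpha+r=\tilde w$. It lowers $\sum_vd_vr(v)$, which is initially at most $|A|$, by at least $\alpha\gamma d_v/(20(1+\alpha))$. Hence the total cost and the volume of the support of $f$ are $O(t|A|/\gamma)$.

At the end, $f=J(\tilde w-r)$, where $J=\alpha(\alpha+L)^{-1}$ is stochastic and self-adjoint. So $0\le f\le1$ and $\sum_vd_vf(v)\le|A|$. Jensen's inequality gives $\langle Jw,w\rangle\ge\frac23\|w\|^2$. Therefore
$$\langle f,w\rangle\ge\Big(\frac23-\frac1{10}-\frac1{20}\Big)\|w\|^2\ge\frac12\|w\|^2.$$
It follows that $\|f\|^2\ge\|w\|^2/4\ge\gamma|A|/4$, and that
$$\langle f,Lf\rangle=\alpha\langle f,\tilde w-r-f\rangle\le2\alpha\|f\|^2.$$

For $T_\theta=\{f>\theta\}$, the usual sweep calculation gives
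$$\int_0^12\theta\operatorname{vol}(T_\theta)\,d\theta=\|f\|^2,\qquad\int_0^12\theta|\partial T_\theta|\,d\theta\le2\sqrt\alpha\,\|f\|^2.$$
The first integrand is at most $2|A|$. Discard the values of $\theta$ with $|\partial T_\theta|>8\sqrt\alpha\operatorname{vol}(T_\theta)$, those with $\operatorname{vol}(T_\theta)<\gamma|A|/16$, and those with $\theta<\gamma/32$. Each class contributes at most $\|f\|^2/4$ to the first integral. So the remaining values have measure at least $\gamma/32$, and each of them gives a set as required. It suffices to try $\lceil200/\gamma\rceil$ uniform values of $\theta$. □

**Theorem 7.2.** *There is a randomized local algorithm, with inputs $u$, $t\ge1$, $s\ge2$ and $0<\epsilon\le1$, that has the following property. Suppose that $u$ lies in a $t$-core of volume at most $s$. Then with probability at least $3/4$, it returns a nonempty set $T$ with*
$$\frac{|\partial T|}{\operatorname{vol}(T)}=O\Big(\frac1{\sqrt{\epsilon t}}\Big),\qquad\operatorname{vol}(T)\le C_\epsilon s^{1+\epsilon},$$
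*in time at most $C_\epsilon\,t\,(\log 2s)^{O(1)}\operatorname{vol}(T)$, where $C_\epsilon=2^{O(1/\epsilon)}$.*

*In particular, let $\operatorname{vol}(S)\le s$, $h_S\le\phi\le1/8$, $t=1/(8\phi)$ and $C_\epsilon s^{1+\epsilon}\le\operatorname{vol}(G)/2$. Then every seed in the $t$-core of $S$ yields, with this probability, $h_T=O(\sqrt{\phi/\epsilon})$ with work/volume ratio $C_\epsilon\phi^{-1}(\log 2s)^{O(1)}$. These seeds have volume at least $\frac34\operatorname{vol}(S)$.*

*Proof.* Apply Theorem 6.3 to a port of $u$, and then Lemma 7.1 to the resulting set. We have $\ln(1/\gamma)=O(1/\epsilon)$ and $q=2^{O(1/\epsilon)}$.

The costs of successive steps of $H$ are independent and identically distributed, with mean $O(t)$. By the maximal inequality for averages, with probability at least $0.99$ the first $n$ steps cost $O(tn)$ for all $n$ simultaneously. The last assertion follows from Lemma 2.1. □

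## 8. A Lower Bound for Deterministic Local Algorithms

We now show that no deterministic algorithm has the property in Theorem 7.2, even with unlimited computation between accesses.

**Theorem 8.1.** *There is an absolute constant $c>0$ for which the following holds. Let $0<\phi\le1/8$, $R\ge1$ and $s\ge(R/\phi)^{750}$. For every deterministic local algorithm, there are an arbitrarily large graph $G$, a set $S$ with $\operatorname{vol}(S)\le s$ and $h_S\le\phi$, and a seed $u$ in the $1/(8\phi)$-core of $S$, with this property. If the algorithm returns a nonempty set $T$ with $\operatorname{vol}(T)\le\operatorname{vol}(G)/2$ and*
$$h_T\le c\min\Big\{1,\sqrt{\frac{\phi\log s}{\log(R/\phi)}}\Big\},\tag{8.1}$$
*then it makes more than $R\max\{s,\operatorname{vol}(T)\}$ local accesses.*

*Proof.* Put
$$t=\frac1{8\phi},\quad D=\Big\lfloor\frac{\log s}{750\log(R/\phi)}\Big\rfloor,\quad P=\big\lceil\sqrt{t/D}\big\rceil+1,\quad N=\lceil24Rts\rceil.$$
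Then $D\ge1$ and $P\le3t$. For small $c$, condition (8.1) implies $h_T<1/(6P)$.

**The first graph.** Take a complete $10$-ary tree with root $u$ and very large depth. Identify its leaves to a single vertex $o$, and subdivide every edge into a path of length $P$. Call this graph $G_0$, and call the original tree vertices *nodes*.

Let each vertex $v\ne o$ send $d_v$ units of flow toward $o$, always away from the root and split equally at nodes. If a node receives flow $\Phi$, each child receives at most $\Phi/10+2P$. So no edge carries more than $3P$, and
$$\operatorname{vol}(T)\le3P|\partial T|\qquad\text{for all }T\not\ni o\text{ in }G_0.\tag{8.2}$$

Run the algorithm on $G_0$ for up to $N$ accesses. A node is *touched* if it is the root, or if the algorithm has seen it or an interior vertex of the path to its parent. At most $N+1$ nodes are touched.

**The target.** At each node whose depth in the original tree is divisible by $D$, *drop* one child, chosen uniformly at random. A node is *good* if neither it nor an ancestor is dropped. A subdividing vertex is good if the node just below it is good.

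A node of depth $h$ is good with probability at most $0.9^{h/D}$. At most $2\sqrt N$ nodes have depth at most $\frac12\log_{10}N$. So we can fix the dropped children in such a way that the number $n_1$ of touched good nodes is at most $4N^{1-1/(50D)}$.

Consider each untouched good child of a touched node. Delete everything below it except $o$, and attach $\lceil10t\rceil$ pendant vertices to it. We call such a node a *star center*. This defines $G$. The adjacency lists of all seen vertices are unchanged, so the algorithm receives the same answers to its first $N$ accesses on $G$.

Let $S$ consist of the remaining good vertices other than $o$, together with the pendant vertices. Then
$$\operatorname{vol}(S)\le301\,tn_1\le1300\,tN^{1-1/(50D)}\le s,$$
because $32500Rt^2\le(R/\phi)^{15}\le s^{1/(50D)}$. There are at least $8n_1$ star centers, and $|\partial S|\le n_1$. So $h_S\le1/(160t)\le\phi$.

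**The set $S$ is a $t$-core.** Run the continuous-time walk for time $t$ from a vertex of $S$.

Once it reaches a star center, it leaves along the path to the parent with probability at most $t/\lceil10t\rceil\le0.1$. Otherwise it ends in $S$. If the depth of $G_0$ is large enough, it reaches $o$ with probability at most $0.01$. Until it meets a star center or $o$, it agrees with a walk on the infinite subdivided tree, to which we extend the choice of dropped children. It therefore suffices to show that this tree walk, started at a good vertex, ends at a vertex that is not good with probability at most $0.4$.

Let $K$ count its completed passages between distinct nodes. Let $\delta$ be its distance from the node last visited. After the first visit to a node, $P^2K+\delta^2$ increases by $1$ in expectation at each move. Hence $\mathbb EK\le t/P^2\le D$.

Condition on the sequence of distances from the root. The ancestor of the final vertex at the least distance attained is good. Below it, the choices of child on the way to the final vertex are independent and uniform. The final distance exceeds the least by at most $P(K+2)$. So at most $1+(K+2)/D$ of these choices are made at nodes with a dropped child. The required probability is thus at most $\frac1{10}(1+(D+2)/D)\le0.4$.

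**The output.** Suppose that the algorithm returns $T$ on $G$, with $\operatorname{vol}(T)\le\operatorname{vol}(G)/2$ and $h_T<1/(6P)$. If it had stopped within $N$ accesses, then $T$ would consist of seen vertices and would violate (8.2). So it makes more than $N\ge24Rts$ accesses.

It remains to show that $\operatorname{vol}(T)\le24ts$. Let $T'$ be whichever of $T$ and $\bar T$ avoids $o$. Then $\operatorname{vol}(T)\le\operatorname{vol}(T')$ and $|\partial T'|<\operatorname{vol}(T')/(6P)$. The vertices of $T'\setminus S$ have the same adjacency lists in $G$ and $G_0$. So (8.2) gives
$$\operatorname{vol}(T')-s\le3P(|\partial T'|+s).$$
Therefore $\operatorname{vol}(T')\le8Ps\le24ts$. □

When time is compared with $s$, the order of (8.1) is essentially attained by the deterministic truncated walk. To see this, let $t\ge10$, $4\le R\le s$, $16Rs\le\operatorname{vol}(G)$ and $n=\lfloor\log_4R\rfloor$.

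A seed $u$ in a $t$-core $X$ of volume at most $s$ has $\rho_{nt,u}(X)\ge4^{-n}$. This vector is a mixture of lazy walks whose length is Poisson with mean $2nt$. By the Poisson tail bounds, the lazy walk of some length $j\in[nt,4nt]$ has mass at least $1/(2R)$ on $X$. Truncating at level $1/(32Rsnt)$ loses at most $1/(8R)$ of this mass, and the truncated walk and its sweeps take time $Rs(t\log s)^{O(1)}$ [Kwok and Lau 12, Lemma 3.1].

If all its sweep sets of volume at most $8Rs$ have Cheeger ratio at least $\psi$, the mass on $X$ is at most $1/(8R)+\sqrt s\,(1-\psi^2/8)^j$ [Kwok and Lau 12, Lemma 3.2]. Hence one of these sets has Cheeger ratio $O\big(\sqrt{\log s/(t\log R)}\big)$.

The seed in Theorem 8.1 is chosen by an adversary, and most other seeds of the same set are easy. We do not know whether a deterministic algorithm can match Theorem 7.2 when it need only succeed from a constant fraction of the volume of $S$.
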